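\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\tuple}[1]{\langle #1 \rangle}
\def\eqdef{\stackrel{\rm def}{=}}
\def\qed{\hfill$\Box$}
\def\A{\mathbf{A}}
\def\HT{\mathbf{HT}}

\title{A Direct Proof of the Logical Characterisation of Ordered Disjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cabalar showed that the answer sets of a propositional Logic Program with Ordered Disjunction (LPOD) are its equilibrium models, once $F\times G$ is read as $F\vee(\neg F\wedge G)$ in the logic of Here-and-There. His proof goes through two normal forms, a translation into programs with negation in the head, and the reduct theorem of Brewka, Niemel\"a and Syrj\"anen. We give a short proof that starts from the definition by split programs and needs none of these. It rests on one observation: when the ``there'' world is fixed, $F\times G$ collapses to $F$ or to $G$, and so every rule collapses to one of its own options. The same observation shows that the equilibrium models of a disjunctive LPOD in ordered disjunctive normal form are among its answer sets.
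\end{abstract}

\section{Introduction}

In Answer Set Programming, the solutions of a problem are represented by the answer sets~\cite{GL88} of a logic program. \emph{Logic Programs with Ordered Disjunction} (LPODs)~\cite{Bre02,BNS04} add a way of ranking these solutions: a rule head $a\times b$ asks for $a$ if possible, and for $b$ otherwise. To obtain the answer sets of an LPOD, one replaces each rule by one of several ordinary rules, its \emph{options}, and collects the answer sets of all the \emph{split programs} that arise in this way. A preference relation, which plays no role below, then picks the best ones.

Cabalar~\cite{Cab10} proved that this collection has a purely logical description. If $\times$ is defined as a derived connective of the logic of \emph{Here-and-There} ($\HT$)~\cite{Hey30}, the answer sets of a propositional LPOD are exactly its equilibrium models in the sense of Pearce~\cite{Pea97}. His argument relies on an earlier description of these answer sets by a special reduct~\cite{BNS04}. Related descriptions use another reduct~\cite{FTW08}, programs with auxiliary atoms~\cite{LY18}, or a four-valued logic~\cite{CRT21}.

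This paper proves Cabalar's theorem by comparing an LPOD with its split programs directly. Fix a set of atoms $T$ and consider only interpretations of the form $\tuple{H,T}$. On these, each rule is equivalent to one of its options, which gives one direction of the theorem. Any other option that is true in $T$ holds vacuously, which gives the other. The argument covers infinite programs and constraints (a constraint being its own only option), and it takes no result about LPODs from the literature.

Section~\ref{sec:prel} fixes the definitions. The proof occupies Section~\ref{sec:od}, which ends with a comparison to earlier work. Section~\ref{sec:dlpod} applies the idea to heads that mix ordered and regular disjunction, and Section~\ref{sec:conc} sums up.

\section{Preliminaries}\label{sec:prel}

Formulas are built from a set of atoms, finite or not, using $\bot,\wedge,\vee$ and $\rightarrow$. We write $\neg F$ for $F\rightarrow\bot$, $\top$ for $\neg\bot$, and $G\leftarrow F$ for $F\rightarrow G$. A \emph{theory} is any set of formulas, and it is satisfied when all its members are. For a set of atoms $T$, the notation $T\models F$ refers to classical truth.

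An $\HT$ \emph{interpretation} is a pair $\tuple{H,T}$ of sets of atoms with $H\subseteq T$. It satisfies an atom $p$ when $p\in H$, never satisfies $\bot$, and treats $\wedge$ and $\vee$ in the usual way. It satisfies $F\rightarrow G$ when $T\models F\rightarrow G$ and, in addition, $\tuple{H,T}\not\models F$ or $\tuple{H,T}\models G$. The following facts are standard. The first two are immediate by structural induction, and the third follows from the first.

\begin{proposition}\label{prop:basic}
For every formula $F$ and all $H\subseteq T$:
\begin{enumerate}
\item if $\tuple{H,T}\models F$, then $T\models F$;
\item $\tuple{T,T}\models F$ iff $T\models F$;
\item $\tuple{H,T}\models\neg F$ iff $T\not\models F$.\qed
\end{enumerate}
\end{proposition}

\begin{definition}[Equilibrium model]
We call $\tuple{T,T}$ an \emph{equilibrium model} of a theory $\Gamma$ when $\tuple{T,T}\models\Gamma$ and every model $\tuple{H,T}$ of $\Gamma$ has $H=T$.\qed
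\end{definition}

\subsection{Logic programs}

A \emph{body} is a finite conjunction of atoms and negated atoms. A \emph{logic program} is a set of rules $D\leftarrow B$, where $D$ is a finite disjunction of atoms and $B$ is a body. The empty conjunction is $\top$ and the empty disjunction is $\bot$. The \emph{reduct} $Q^T$ of a program $Q$ is obtained by deleting each rule whose body contains some $\neg p$ with $p\in T$, and erasing the negated atoms from the other rules. The set $T$ is an \emph{answer set} of $Q$ when it is a minimal classical model of $Q^T$~\cite{GL88,GL91}.

We need Pearce's characterisation for these ordinary programs. Its usual proof is included for completeness.

\begin{theorem}[From~\cite{Pea97}]\label{th:as}
$T$ is an answer set of a logic program $Q$ iff $\tuple{T,T}$ is an equilibrium model of $Q$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:basic}, every $\tuple{H,T}$ satisfies the rules that the reduct deletes and the literals that it erases. Hence $\tuple{H,T}\models Q$ iff both $T\models Q^T$ and $H\models Q^T$. The two minimality conditions therefore coincide.\qed
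\end{proof}

\subsection{Logic Programs with Ordered Disjunction}

An \emph{LPOD} is a set, possibly infinite, of rules
\begin{equation}
r:\qquad A_1\times\dots\times A_n\ \leftarrow\ B \label{f:rule}
\end{equation}
where $B$ is a body, $n\geq 1$, and the \emph{alternatives} $A_i$ are atoms. We also admit \emph{constraints}, that is, rules with an empty head, and treat them as the case $n=1$, $A_1=\bot$. For $1\leq j\leq n$, the $j$-th \emph{option} of $r$ is
\begin{equation}
r_j:\qquad A_j\ \leftarrow\ B\wedge\neg A_1\wedge\dots\wedge\neg A_{j-1}. \label{f:option}
\end{equation}
In particular, a constraint is its own only option.\footnote{This convention is needed whenever empty heads are allowed. If a constraint had no options, $\{\bot\leftarrow p\}$ would have no split program, although it has the equilibrium model $\tuple{\emptyset,\emptyset}$.} Choosing one option for each rule of an LPOD $P$ produces a logic program, called a \emph{split program} of $P$. The \emph{answer sets} of $P$ are the answer sets of its split programs~\cite{Bre02,BNS04}.

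\begin{example}\label{ex:1}
The LPOD $\{a\times b,\ b\}$ has the split programs $\{a,\ b\}$ and $\{b\leftarrow\neg a,\ b\}$. Its answer sets are thus $\{a,b\}$ and $\{b\}$.\qed
\end{example}

\section{The Ordered Disjunction Operator}\label{sec:od}

Following~\cite{Cab10}, we turn each LPOD into a theory by setting
\begin{equation}
F\times G\ \eqdef\ F\vee(\neg F\wedge G). \label{f:x}
\end{equation}
Classically, this is just $F\vee G$.

Fix a set of atoms $T$. For two formulas, or two theories, write $F\equiv_T G$ when they have the same models of the form $\tuple{H,T}$. Whether $\tuple{T,T}$ is an equilibrium model depends only on these models. Moreover, $\equiv_T$ is preserved by all connectives, because the satisfaction clauses at $\tuple{H,T}$ consult only $\tuple{H,T}$ and, through classical truth, $\tuple{T,T}$.

By Proposition~\ref{prop:basic}, if $T\models F$ then $\neg F\equiv_T\bot$, and if $T\not\models F$ then $F\equiv_T\bot$ and $\neg F\equiv_T\top$. Substituting in~\eqref{f:x} gives
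\begin{equation}
F\times G\ \equiv_T\
\begin{cases}
F & \text{if } T\models F,\\
G & \text{otherwise.}
\end{cases}
\label{f:key}
\end{equation}
Longer ordered disjunctions will be bracketed to the right.\footnote{The choice is immaterial. By~\eqref{f:key}, both $F\times(G\times K)$ and $(F\times G)\times K$ reduce to $F$ if $T\models F$, and to $G\times K$ otherwise. Since $T$ is arbitrary, they have the same $\HT$ models.} The index \emph{selected} by $T$ in $A_1\times\dots\times A_n$ is the least $k$ with $T\models A_k$, or $k=n$ if there is none.

\begin{lemma}\label{lem:sel}
If $T$ selects $k$ in the head of a rule $r$ like~\eqref{f:rule}, then $A_1\times\dots\times A_n\equiv_T A_k$ and $r\equiv_T r_k$.
\end{lemma}
\begin{proof}
The alternatives $A_1,\dots,A_{k-1}$ are false in $T$, so~\eqref{f:key} removes them one after another. If $k<n$, then $T\models A_k$, and~\eqref{f:key} also removes everything after $A_k$. This proves the first claim. The literals $\neg A_1,\dots,\neg A_{k-1}$ in the body of $r_k$ are all $\equiv_T\top$, and so $r\equiv_T(A_k\leftarrow B)\equiv_T r_k$.\qed
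\end{proof}

\begin{theorem}[main theorem; Cabalar~\cite{Cab10}]\label{th:main}
For any LPOD $P$, the answer sets of $P$ are exactly the sets $T$ such that $\tuple{T,T}$ is an equilibrium model of $P$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:as}, we must show that $\tuple{T,T}$ is an equilibrium model of $P$ iff it is an equilibrium model of some split program.

Suppose it is an equilibrium model of $P$. Form a split program $Q$ by choosing, for each rule, the option whose index is selected by $T$. Then $Q\equiv_T P$ by Lemma~\ref{lem:sel}, so $\tuple{T,T}$ is an equilibrium model of $Q$.

Conversely, suppose it is an equilibrium model of some split program $Q$. Each option classically implies its rule, so $T\models Q$ gives $T\models P$. Now take any option $r_j\in Q$, where $r\in P$.
\begin{itemize}
\item If the body of $r_j$ is false in $T$, then that body is $\equiv_T\bot$, so $r_j\equiv_T\top$.
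\item If it is true in $T$, then $A_1,\dots,A_{j-1}$ are false in $T$, and $A_j$ is true because $T\models r_j$. Thus $T$ selects $j$, and $r_j\equiv_T r$ by Lemma~\ref{lem:sel}.
\end{itemize}
Hence every model $\tuple{H,T}$ of $P$ is a model of $Q$, and therefore has $H=T$. So $\tuple{T,T}$ is an equilibrium model of $P$.\qed
\end{proof}

In Example~\ref{ex:1}, the set $\{a,b\}$ selects the first option of $a\times b$ and the set $\{b\}$ selects the second. Each of them thus selects the split program that produces it.

Note that the shape of the alternatives and bodies mattered only in the appeal to Theorem~\ref{th:as}. When the $A_i$ and $B$ are arbitrary propositional formulas, the same proof shows that the equilibrium models of $P$ are those of the theories obtained by choosing one option per rule.

\subsection{Comparison}

The proof in~\cite{Cab10}\footnote{All remarks on the proofs in~\cite{Cab10} refer to the arXiv version. We have not seen the full text of the journal version.} first establishes negation and associativity laws for $\times$. One induction then expands an ordered disjunction into a disjunction of conjunctions, and a second is used to convert this into a conjunction of implications. A further lemma moves these implications under a rule body, which yields a strongly equivalent program $P^*$ with negation in the heads. Two more lemmas match the reduct of $P^*$ with the $\times$-reduct of $P$. Finally, two results are imported: the theorem of~\cite{BNS04} that links the $\times$-reduct to split programs, and the extension of Theorem~\ref{th:as} to negation in the heads~\cite{LPV01}. Here, equivalence~\eqref{f:key}, Lemma~\ref{lem:sel} and the two cases above replace this whole chain, and Theorem~\ref{th:as} is needed only for rules with at most one head atom.

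One could shorten the original argument by matching the $\HT$ models of a rule directly with the reduct of~\cite{BNS04} or of~\cite{FTW08}. The passage from that reduct to split programs would then still have to be proved or cited. The same holds for the four-valued characterisation of Charalambidis, Rondogiannis and Troumpoukis~\cite{CRT21}, which takes the $\times$-reduct as the definition of the original semantics and reaches it through an intermediate three-valued reduct.

The ingredients of our proof have clear precedents. The first true alternative of a head already underlies the satisfaction degrees and the $\times$-reduct of~\cite{Bre02,BNS04}, the reduct of~\cite{FTW08}, and the assumption programs of Lee and Yang~\cite{LY18}. Falling back on the last alternative is also a known device; see, for instance, the reduct in~\cite{CRT21}. Fixing $T$ and replacing the subformulas that are false in $T$ by $\bot$ is the idea of Ferraris' reduct~\cite{Fer05}, and comparing theories through their models $\tuple{H,T}$ for a fixed $T$ is the basis of the $T$-supports of Aguado et al.~\cite{ACF19}. What we add is to apply this point of view to the options themselves, so that no intermediate program or special reduct is needed.

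\section{Disjunctive LPOD}\label{sec:dlpod}

K\"arger, Lopes, Olmedilla and Polleres~\cite{KLOP08} allow both kinds of disjunction in a head. A \emph{disjunctive LPOD} (DLPOD) is in \emph{ordered disjunctive normal form} (ODNF) when its rules look like
\begin{equation}
\bigvee_{i=1}^{m}\ (A_{i,1}\times\dots\times A_{i,n_i})\ \leftarrow\ B \label{f:drule}
\end{equation}
with $m\geq 0$, $n_i\geq 1$, atoms $A_{i,j}$ and a body $B$. Such a rule has one option
\begin{equation}
\bigvee_{i=1}^{m} A_{i,k_i}\ \leftarrow\ B\wedge\bigwedge_{i=1}^{m}\ \bigwedge_{j<k_i}\neg A_{i,j} \label{f:doption}
\end{equation}
for each choice of indices $1\leq k_i\leq n_i$. Split programs and answer sets are then defined as for LPODs. The next result is stated in the arXiv version of~\cite{Cab10}, where its proof is postponed. It follows from the first half of our argument.

\begin{theorem}[Stated in~\cite{Cab10}]
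Let $P$ be a DLPOD in ODNF. For every equilibrium model $\tuple{T,T}$ of $P$, the set $T$ is an answer set of $P$.
\end{theorem}
\begin{proof}
In each rule~\eqref{f:drule}, let $k_i$ be the index selected by $T$ in the $i$-th disjunct. By Lemma~\ref{lem:sel}, the heads of~\eqref{f:drule} and~\eqref{f:doption} are $\equiv_T$-equivalent, and the additional body literals of~\eqref{f:doption} are all $\equiv_T\top$. These options therefore form a split program $Q\equiv_T P$. So $\tuple{T,T}$ is an equilibrium model of $Q$, and Theorem~\ref{th:as} applies.\qed
\end{proof}

The converse fails, and Cabalar's counterexample $P=\{a\vee(b\times c),\ c\}$ shows where the second half of our argument stops working. The set $T=\{a,c\}$ is an answer set of the split program $\{a\vee b,\ c\}$. However, it satisfies the option $a\vee b$ through $a$, so nothing forces $b$ to be the alternative that $T$ selects in $b\times c$. In fact $T$ selects $c$, and $\tuple{\{c\},T}$ is a smaller model of $P$.

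\section{Conclusions}\label{sec:conc}

Once the ``there'' world $T$ is fixed, an LPOD rule is equivalent to its selected option, and every other option true in $T$ is vacuous. Together with the fact that options classically imply their rules, this accounts for Cabalar's characterisation of the answer sets of propositional LPODs. For disjunctive LPODs in ODNF, the equivalence with a selected option survives, but the other options need not be vacuous, and only one inclusion remains. The translation $P^*$ of~\cite{Cab10} keeps its value as a way of computing answer sets, although the characterisation does not depend on it.

\end{document}
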